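# Minimax Estimation of the Network Effect in Gaussian Spatial Autoregression with Unknown Sparse Error Correlation

Claude

*Autonomous unpublished manuscript*

## Abstract

Linked individuals may behave alike because they influence each other, or because their unobserved shocks are correlated. We determine how well the spatial autoregression (SAR) model can separate the two from one cross-section, without instruments, when the errors of at most $s$ unknown pairs are correlated. We assume Gaussian errors with a well-conditioned covariance matrix, an undirected network of $N$ nodes with bounded positive degrees, and $1\le s\le\alpha_0N$ for a small constant $\alpha_0$. With equal error variances, the minimax rate on every such network is
$$
\frac1{\sqrt N}+\min\Big\{\frac{s}{N\log(3+s^2/N)},\ \frac{s^{1/3}}{\sqrt N}\Big\}.
$$
Root-$N$ estimation is therefore possible exactly when $s=O(\sqrt N)$. The rate is nevertheless never worse than $N^{-1/6}$, even when a fixed fraction of the nodes is confounded and the likelihood and least squares estimators can be inconsistent. If the variances may differ by a constant, the rate becomes $N^{-1/2}+s/N$. For intermediate variance spreads, our bounds agree within a factor of order $\sqrt{\log N}$. The estimator uses known bounds on $s$ and on the variance spread, but no information about which pairs are correlated.

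## 1. INTRODUCTION

Consider $N$ individuals whose friendships are recorded in a symmetric matrix $A=(a_{ij})\in\{0,1\}^{N\times N}$ with zero diagonal. Let $n_i=\sum_ja_{ij}$ and $W=(w_{ij})=(a_{ij}/n_i)$. For a response vector $y\in\mathbb R^N$ and covariates $X\in\mathbb R^{N\times p}$, the spatial autoregression (SAR) model is
$$
y=\rho Wy+X\beta+\mathcal E,\qquad \operatorname{cov}(\mathcal E)=\Sigma=(\sigma_{ij}),\tag{1.1}
$$
where $\mathcal E=(\varepsilon_1,\dots,\varepsilon_N)^\top$ has mean zero. The parameter of interest is the network effect $\rho$.

The main obstacle to interpreting $\rho$ is that friends share unobserved circumstances. These correlated effects imitate social influence (Manski, 1993), and in general the two cannot be distinguished (Shalizi and Thomas, 2011). Three remedies are common. First, one can use the friends' covariates as instruments (Kelejian and Prucha, 1998; Bramoullé et al., 2009). This requires covariates that are both exogenous and relevant. Second, one can assume uncorrelated errors. This is done by the quasi-maximum likelihood estimator (QMLE; Lee, 2004), the least squares estimator (LSE; Huang et al., 2019) and heteroscedasticity-robust moment methods (Lin and Lee, 2010). Third, one can specify the form of the correlation and use variance restrictions (Graham, 2008; Rose, 2017). For limits on identification and estimation that come from the network itself, see Martellosio (2020), Hayes and Levin (2024) and Wang and Jadbabaie (2025).

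Ren et al. (2022) raise a fourth possibility while studying the robustness of their distributed LSE. They let $\Sigma$ have equal diagonal entries and a small set of nonzero off-diagonal entries, in unspecified positions. Their bias bound is negligible when the number $s$ of correlated pairs is well below $\sqrt N$. They treat separately a diagonal $\Sigma$ whose entries have a small spread $\Delta$. These results concern one estimator and leave two questions open. Is $\sqrt N$ a real barrier? And what can be learned beyond it, in particular when a fixed percentage of users share shocks with their friends?

We answer both questions for Gaussian errors on undirected networks of bounded degree. In these respects our setting is narrower than that of Ren et al. (2022), but we allow $s$ up to a small multiple of $N$. The barrier is real: no estimator is uniformly root-$N$ consistent when $s\gg\sqrt N$. Beyond it, the QMLE and the LSE can have errors of order $s/N$. With equal variances, the optimal rate is faster:

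| Number of correlated pairs | Minimax rate |
|---|---|
| $s\lesssim\sqrt N$ | $N^{-1/2}$ |
| $\sqrt N\lesssim s\lesssim N^{3/4}(\log N)^{3/2}$ | $s/\{N\log(3+s^2/N)\}$ |
| $N^{3/4}(\log N)^{3/2}\lesssim s\le\alpha_0N$ | $s^{1/3}N^{-1/2}$ |

The last regime has a simple explanation. Sparse confounding that is strong enough to bias the usual estimators also makes the nodes heterogeneous. At a wrong value of $\rho$, the residuals then have unequal variances, and their pooled fourth moments reveal this. Thus the confounding itself helps to identify $\rho$. We also show that this gain disappears when the error variances may differ by a constant.

Several of our ideas have precedents. The middle rate has the same form as the rate for estimating a noise variance in a sparse Gaussian sequence (Comminges et al., 2021; see also Cai and Jin, 2010), and our first statistic is inspired by the Fourier methods used there. Identification through heterogeneous second moments goes back to Rigobon (2003) and Lewbel (2012), and identification through equal error variances to Peters and Bühlmann (2014). The lower bounds use the duality between moment matching and polynomial approximation (Lepski et al., 1999; Cai and Low, 2011). To our knowledge, the rates above are new for the SAR model.

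Section 2 constructs the estimator and bounds its error. Section 3 gives the lower bound and the minimax rates, and Section 4 concludes. All proofs are in the Appendices.

## 2. ESTIMATION FOR THE SAR MODEL WITH CORRELATED ERRORS

### 2.1 Residuals and Notation

Suppose that at most $s\ge1$ pairs of errors are correlated, that any two error variances differ by at most $\Delta\in[0,1]$, and that the true network effect satisfies $|\rho_0|\le\bar\rho<1$. Define
$$
\alpha=s/N,\qquad L=\log(3+s^2/N),
$$
$$
\psi_1=N^{-1/2}+\alpha(\Delta+1/L),\qquad\psi_2=s^{1/3}N^{-1/2}+(\alpha\Delta)^{1/2},\qquad\psi=\min(\psi_1,\psi_2).
$$
We call node $i$ *clean* if $\sigma_{ij}=0$ for all $j\ne i$. At most $2s$ nodes are not clean.

Let $S(\rho)=I-\rho W$ and $G(\rho)=WS(\rho)^{-1}$. Since we do not rely on instruments, we simply remove the mean of $y$. Let $\Pi$ be the orthogonal projection onto the columns of $X,WX,\dots,W^mX$, where $m=\lceil3\log N/\log(1/\bar\rho)\rceil$. For a trial value $\rho$, put
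$$
\tilde y=(I-\Pi)y,\qquad e=S(\rho)\tilde y,\qquad z=W\tilde y .
$$

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. Brackets denote averages over a specified set of nodes. For example, $\langle e^3z\rangle$ is the average of $e_i^3z_i$.

### 2.2 A Moment with Small Bias

The statistic $N^{-1}e^\top Ae$ of Moran (1950) has a bias proportional to the total error covariance across edges. We replace it by
$$
T_t(\rho)=\frac1{Nt}\sum_{i,j}a_{ij}\sin(\sqrt t\,e_i)\sinh(\sqrt t\,e_j),\qquad t>0.\tag{2.1}
$$
For a centered Gaussian pair $(u,v)$, the moment generating function at the points $(\mathrm i\sqrt t,\pm\sqrt t)$ gives
$$
E\{\sin(\sqrt t\,u)\sinh(\sqrt t\,v)\}=\exp[t\{\operatorname{var}(v)-\operatorname{var}(u)\}/2]\,\sin\{t\operatorname{cov}(u,v)\}.\tag{2.2}
$$
With equal variances, the exponential factor is one, whatever their common value. Small covariances, such as those caused by a slightly wrong $\rho$, then enter (2.1) almost linearly. A confounded pair contributes at most $2/(Nt)$ in expectation, however strong its correlation. The variance grows exponentially in $t$, and the exponential factor in (2.2) must stay bounded. This limits $t$ to the order of $\min(L,1/\Delta)$ and leads to the rate $\psi_1$.

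### 2.3 A Fourth-Order Moment

Let $g_i=G_{ii}(\rho)$ and $x_i=z_i-g_ie_i$. Apart from the small effect of $\Pi$, the variables $e_i$ and $x_i$ are uncorrelated at every clean node when $\rho=\rho_0$. We use $\langle ex\rangle$ together with
$$
M(x)=\langle e^3x\rangle-3\langle e^2\rangle\langle ex\rangle,\qquad
Q=\tfrac12\{\langle e^2x^2\rangle-\langle e^2\rangle\langle x^2\rangle\}.\tag{2.3}
$$
The statistic $M(z)$ is defined by putting $z$ in place of $x$.

For intuition, let the variances be equal and let the confounded pairs have correlations of size $r$. Solving $\langle ex\rangle=0$ gives a bias of order $\alpha r$. The statistic $M(x)$ is centered at zero when $\rho=\rho_0$, and its slope is of order $\alpha r^2$. Solving $M(x)=0$ therefore gives an error of order $N^{-1/2}/(\alpha r^2)$. The smaller of the two errors never exceeds $\alpha^{1/3}N^{-1/6}=s^{1/3}N^{-1/2}$. The statistic $Q$ measures $\alpha r^2$ and tells us which equation to use.

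### 2.4 A Multiscale Estimator

These moments need not be monotone in $\rho$, so we use only their signs, on successively finer scales. Let $\theta\in(0,1/2)$ be a small tuning constant.

**Algorithm 1.**

**Step 1.** For each scale $R\in\{2,1,1/2,\dots\}$ with $R\ge\theta^{-2}\psi$, and each grid point $\rho\in R\mathbb Z\cap[-\bar\rho,\bar\rho]$, define a direction $\mathcal D_R(\rho)\in\{-1,1\}$ as follows. Put $\tau=\theta R/\alpha$.

- (a) If $R\ge\theta^{-2}\psi_1$, use the sign of $T_t(\rho)$ with $t=\alpha/(\theta R)$.
- (b) If $R<\theta^{-2}\psi_1$ and no interval of length $\tau$ contains at least half of $g_1,\dots,g_N$, use the sign of $M(z)$, averaging over all nodes.
- (c) Otherwise, fix such an interval and average only over the nodes whose $g_i$ lies in it. Use the sign of $\langle ex\rangle$ if $Q\le\theta^{1/2}R^2/\alpha$, and the sign of $M(x)$ if not.

**Step 2.** Call $\rho'\in[-\bar\rho,\bar\rho]$ compatible at scale $R$ if $\mathcal D_R(\rho)=\operatorname{sign}(\rho'-\rho)$ at every grid point with $R\le|\rho-\rho'|\le4R$. Let $\mathcal K_R$ be the set of values that are compatible at all scales from $2$ down to $R$.

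**Output.** Let $\hat\rho$ be a point of the last nonempty $\mathcal K_R$, selected by a fixed rule.

The set $\mathcal K_2$ is the whole interval, so $\hat\rho$ always exists. We show in Appendix A that $\mathcal K_R$ has diameter at most $3R$. Hence only $O(\log N)$ directions have to be evaluated. Once $\tilde y$ and the $g_i$ are available, each direction requires a few sums over nodes, whose terms involve friends up to second order.

### 2.5 Theoretical Properties

Fix constants $d\ge1$, $\kappa>1$, $\bar\rho\in(0,1)$ and $p\ge0$. We impose the following conditions.

- **(C1) (Network Structure)** The network is undirected, and $1\le n_i\le d$ for all $i$.
- **(C2) (Parameter Space)** The matrix $X$ is nonrandom, $\|X\beta\|\le N$, and $|\rho_0|\le\bar\rho$.
- **(C3) (Noise Term)** $\mathcal E\sim N(0,\Sigma)$, and the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$.
- **(C4) (Sparse Correlation)** At most $s$ pairs $i<j$ have $\sigma_{ij}\ne0$, and $\max_{i,j}|\sigma_{ii}-\sigma_{jj}|\le\Delta$.

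Condition (C1) requires neither connectivity nor equal degrees. Condition (C2) holds for large $N$ if the covariates and coefficients are bounded. It allows $\beta=0$, in which case the covariates supply no instrument. Under (C3) and (C4), the positions, signs and sizes of the correlations are unknown and may depend on the network. In particular, all of them may lie on edges.

**Proposition 1 (Bias of Standard Estimators).** *Assume (C1), $p=0$, $s\le N/(4d)$ and $s/\sqrt N\to\infty$. There are matrices $\Sigma$ satisfying (C3) and (C4) with $\Delta=0$ such that, at $\rho_0=0$, the QMLE and the LSE over $[-\bar\rho,\bar\rho]$ both have error at least $cs/N$ with probability tending to one. Here $c>0$ is a constant.*

Both estimators can therefore be inconsistent when $s$ is proportional to $N$. We next bound the error of Algorithm 1.

**Theorem 1 (Upper Bound).** *There are constants $\theta,C>0$, depending only on $(d,\kappa,\bar\rho,p)$, with the following property. Assume (C1)–(C4), $\Delta\in[0,1]$ and $1\le s\le\alpha_0N$, where $\alpha_0=\theta^6$. Then*
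$$
P(|\hat\rho-\rho_0|>u\psi)\le Cu^{-2}\quad\text{for all }u>0,\qquad\text{and}\qquad E|\hat\rho-\rho_0|\le C\psi .
$$
*The same bounds hold if the count of pairs in (C4) is replaced by the weaker requirement that at most $2s$ nodes are not clean.*

The proofs of Proposition 1 and Theorem 1 are in Appendix A. The tail bound is nonasymptotic, so $\hat\rho\pm(C/\gamma)^{1/2}\psi$ has coverage at least $1-\gamma$ over the whole class. The last assertion allows an unknown group of $2s$ nodes to be densely correlated among themselves, subject to (C3).

## 3. MINIMAX OPTIMALITY

### 3.1 A Lower Bound for Each Network

For a given network and design, let
$$
\mathcal R(s,\Delta)=\inf_{\tilde\rho}\ \sup\ E|\tilde\rho-\rho_0|.
$$
The infimum is over all estimators, and the supremum is over all $(\rho_0,\beta,\Sigma)$ satisfying (C2)–(C4). This risk describes what can be guaranteed without relevant instruments.

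**Theorem 2 (Lower Bound).** *There is a constant $c>0$, depending only on $(d,\kappa,\bar\rho)$, such that for every network satisfying (C1), every $X$, every $1\le s\le N$ and every $\Delta\in[0,1]$,*
$$
\mathcal R(s,\Delta)\ge c\Big[N^{-1/2}+\alpha\Delta+\min\Big\{\frac\alpha L,\ \frac{s^{1/3}}{\sqrt N}+\Big(\frac{\alpha\Delta}L\Big)^{1/2}\Big\}\Big].
$$

The proof is in Appendix B. A small network effect puts a small covariance on every edge. We imitate it by larger error covariances on a few random edges. The dependence across the network is handled by giving each pair its own share of the Gaussian noise. The term $\alpha\Delta$ comes from a second construction, in which the two mixture distributions of $y$ coincide exactly.

### 3.2 Minimax Rates

**Theorem 3 (Minimax Rates).** *Assume (C1), $\Delta\in[0,1]$ and $1\le s\le\alpha_0N$. The following hold, with constants depending only on $(d,\kappa,\bar\rho,p)$.*

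1. *(Equal or nearly equal variances.) If $\Delta\le s^{-1/3}$, then*
$$
\mathcal R(s,\Delta)\asymp N^{-1/2}+\min\{s/(NL),\ s^{1/3}N^{-1/2}\}.
$$
2. *(Unequal variances.) If $\Delta\ge s/(NL)$, then*
$$
\mathcal R(s,\Delta)\asymp N^{-1/2}+(s/N)(\Delta+1/L).
$$
3. *In all cases, $\psi/\sqrt L\lesssim\mathcal R(s,\Delta)\lesssim\psi$.*

Whatever the value of $\Delta$, Theorems 1 and 2 show that the risk is of order $N^{-1/2}$ if and only if $s=O(\sqrt N)$. When $s$ is a small fixed multiple of $N$, the risk is of order $N^{-1/6}$ for $\Delta=0$, and it does not tend to zero for fixed $\Delta>0$. Thus sparse correlation and heteroscedasticity each permit consistent estimation, but together they can rule it out.

Parts 1 and 2 cover every $\Delta$ when $s\le N^{3/4}$. For larger $s$, we have not closed the gap of $\sqrt L$ in the window $s^{-1/3}<\Delta<s/(NL)$.

## 4. CONCLUSION

We have studied how much unknown error correlation a network effect can withstand in the Gaussian SAR model on undirected networks of bounded degree. Root-$N$ accuracy ends at $\sqrt N$ correlated pairs. With equal variances, polynomial accuracy persists up to a small constant fraction of confounded nodes.

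Some limit of order $N$ is necessary. On a $d$-regular network, $\Sigma=S(\rho)S(\rho)^\top$ has equal diagonal entries and at most $Nd^2/2$ correlated pairs. With $\beta=0$, it gives $y\sim N(0,I)$ for every $\rho$.

Several questions remain. First, our constants are not optimized, and we have not studied the estimator numerically. Second, the algorithm requires bounds on $s$ and $\Delta$, so adaptation is of interest. Third, directed networks, growing degrees and non-Gaussian errors are not covered.

## APPENDIX A. PROOFS FOR SECTION 2

Write $G=G(\rho_0)$, $D=\operatorname{diag}(n_i)$ and $\widetilde W=D^{-1/2}AD^{-1/2}$. The matrix $\widetilde W$ is symmetric with spectrum in $[-1,1]$, and $W=D^{-1/2}\widetilde WD^{1/2}$. Hence $\|W^k\|\le\sqrt d$ for all $k$, and $S(\rho)^{-1}$, $G(\rho)$ and their first two derivatives are bounded on $[-\bar\rho,\bar\rho]$. The same similarity gives
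$$
G_{ij}G_{ji}\ge0,\qquad 1+\rho_0G_{ii}=\{S(\rho_0)^{-1}\}_{ii}\ge1/2.\tag{A.1}
$$
The constants $c$ and $C$, and those in $O(\cdot)$, do not depend on $\theta$. The constant $C_\theta$ may depend on it.

### A.1 Sampling Error

The mean of $y$ is $\sum_{k\ge0}\rho_0^kW^kX\beta$. Its terms with $k>m$ have total norm $O(N^{-2})$, so deleting them changes the law of $y$ by $O(N^{-2})$ in total variation. This is absorbed by every probability bound below. We may therefore assume that $\tilde y=(I-\Pi)y^\circ$, where $y^\circ=S(\rho_0)^{-1}\mathcal E$.

The *population value* of an average is its expectation with $y^\circ$ in place of $\tilde y$. The population values of $M$ and $Q$ are obtained by substituting those of the averages in (2.3).

**Lemma 1.** *Fix $\rho\in[-\bar\rho,\bar\rho]$. The mean squared deviation of $T_t(\rho)$ from its population value is at most $C\exp(Ct)/N$. For each average used in Step 1(b) or 1(c), it is at most $C/N$.*

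*Proof.* The vector $(e,z)$ is centered Gaussian, and its covariance matrix has bounded norm. We apply the Gaussian Poincaré inequality,
$$
\operatorname{var}F(Y)\le\|\operatorname{cov}(Y)\|\,E\|\nabla F(Y)\|^2 .
$$
The partial derivatives of $\sin(\sqrt tu)\sinh(\sqrt tv)/t$ are bounded by $(|u|+|v|)\cosh(\sqrt tv)$, and each node has at most $d$ neighbors. Thus $\operatorname{var}(T_t)\le C\exp(Ct)/N$. The other averages run over a nonrandom set of at least $N/2$ nodes. Their terms are polynomials in $(e_i,z_i)$ with bounded degrees and coefficients, so their variances are at most $C/N$.

The projection changes the covariance matrix of $(e,z)$ by a matrix of bounded norm and rank $O(\log N)$. Its nuclear norm is therefore $O(\log N)$. By duality with the spectral norm, its absolute entries sum to $O(\log N)$ over any pattern with boundedly many positions in each row and column. The expectation of each summand is a Lipschitz function of the relevant covariances. The Lipschitz constant is $C\exp(Ct)$ for $T_t$, by (2.2), and $C$ for the other averages. Hence the expectations change by at most these constants times $\log N/N$. ∎

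### A.2 Correctness of the Directions

**Lemma 2.** *Let $\theta$ be sufficiently small and $\alpha\le\theta^6$. If $R$ is a scale of Algorithm 1 and $\rho$ is a grid point with $R\le|\rho-\rho_0|\le4R$, then*
$$
P\{\mathcal D_R(\rho)\ne\operatorname{sign}(\rho_0-\rho)\}\le C_\theta\psi^2/R^2 .
$$

*Proof.* Put $\delta=\rho-\rho_0$. For population values we have $z=G\mathcal E$ and $e=\mathcal E-\delta z$. Let $\Omega=\operatorname{cov}(e)$, so that $\max_{i,j}|\Omega_{ij}-\sigma_{ij}|\le CR$. We say that a number has *margin* $\mu$ if it has the sign of $-\delta$ and absolute value at least $\mu$.

*Case (a).* From $R\ge\theta^{-2}\psi_1$ and $t=\alpha/(\theta R)$ we obtain
$$
t\Delta\le\theta,\qquad tR\le\theta,\qquad t\le\theta L .
$$
By (2.2) and the symmetry of $A$, the population value of $T_t$ is
$$
\frac1N\sum_{i,j}a_{ij}\cosh\{t(\Omega_{ii}-\Omega_{jj})/2\}\frac{\sin(t\Omega_{ij})}t .
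$$
Every argument of $\cosh$ is $O(\theta)$. The $O(s)$ terms involving a node that is not clean contribute $O(\alpha/t)=O(\theta R)$. In each remaining term $\sigma_{ij}=0$, and the term equals $\Omega_{ij}+O(\theta R)$. The population value is therefore
$$
N^{-1}\operatorname{tr}\{A(\Omega-\Sigma)\}+O(\theta R).
$$

We have $(I-\delta G)^\top A(I-\delta G)=A-\delta B$, where $B=D^{1/2}f(\widetilde W)D^{1/2}$ and
$$
f(\lambda)=\frac{\lambda^2}{1-\rho_0\lambda}\Big(1+\frac{1-\rho\lambda}{1-\rho_0\lambda}\Big)\ge\frac{\lambda^2}2 .
$$
Hence $\operatorname{tr}\{A(\Omega-\Sigma)\}=-\delta\operatorname{tr}(B\Sigma)$, with
$$
\operatorname{tr}(B\Sigma)\ge\operatorname{tr}(\widetilde W^2)/(2\kappa)\ge N/(2\kappa d).
$$
For small $\theta$, the population value has margin $cR$, and $\exp(Ct)\le\exp(L/2)$. By Lemma 1 and Chebyshev's inequality, the error probability is at most $C\exp(L/2)/(NR^2)$. Finally,
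$$
\exp(L/2)=(3+s^2/N)^{1/2}\le C\min\{1+s^2/(NL^2),\ s^{2/3}\}\le CN\psi^2 .
$$

*Preparation for cases (b) and (c).* Here $\psi=\psi_2$. Since $N^{-1}\le\alpha\le\theta^6$, we have $R<\theta^{-2}\psi_1\le3\theta$. The inequality $R\ge\theta^{-2}\psi_2$ gives $\Delta\le\theta^4R^2/\alpha$. Consequently,
$$
\Delta+R^2\le\theta R\tau,\qquad\Delta+R\le\theta\tau.\tag{A.2}
$$
By Lemma 1, the statistics used are all within $\theta\min(R,R^3/\alpha)$ of their population values, except with probability
$$
C_\theta\Big(\frac1{NR^2}+\frac{\alpha^2}{NR^6}\Big)\le C_\theta\frac{\psi_2^2}{R^2}.
$$
The inequality uses $N^{-1}\le\psi_2^2$, $\alpha^2/N\le\psi_2^6$ and $\psi_2\le R$. We work outside this exceptional event.

Put $V_i=\operatorname{var}(e_i)$ and $q_i=\operatorname{cov}(e_i,z_i)$. Write $[a,b]=\langle ab\rangle-\langle a\rangle\langle b\rangle$ for covariance across nodes. From $\varepsilon_i=e_i+\delta z_i$ and (A.2),
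$$
V_i=\sigma_{ii}-2\delta q_i-\delta^2\operatorname{var}(z_i)=\sigma_{11}-2\delta q_i+O(\theta R\tau).\tag{A.3}
$$

*Case (b).* By the Gaussian fourth-moment formula, $M(z)$ has population value $3[V,q]$. At a clean node,
$$
q_i=\sigma_{ii}G_{ii}+O(R)=\sigma_{11}g_i+O(\theta\tau).
$$
The interval of length $\tau$ centered at $\langle q\rangle/\sigma_{11}$ misses at least half of the $g_i$. Hence at least $N/4$ clean nodes have $|q_i-\langle q\rangle|\ge c\tau$, and $[q,q]\ge c\tau^2$. By (A.3),
$$
[V,q]=-2\delta[q,q]+O(\theta R\tau[q,q]^{1/2}).
$$
This has margin $cR\tau^2\ge cR^3/\alpha$, which exceeds the sampling error.

*Case (c).* Averages now run over at least $N/2$ nodes, of which a fraction at most $4\alpha$ is not clean. Let
$$
k_i=\operatorname{cov}(e_i,x_i)=q_i-g_iV_i,\qquad v^2=\langle k^2\rangle,\qquad v_*=R/\sqrt\alpha .
$$
Since $g_i=G_{ii}+\delta(G^2)_{ii}+O(R^2)$, at a clean node we have
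$$
k_i=-\delta h_i+O(R^2),\qquad
h_i=\operatorname{var}\Big(\sum_{j\ne i}G_{ij}\varepsilon_j\Big)+\sigma_{ii}\sum_{j\ne i}G_{ij}G_{ji}.\tag{A.4}
$$
To bound $h_i$ below, take a neighbor $j$ of $i$. Entry $(i,j)$ of the identity $GS(\rho_0)=W$ and (A.1) give
$$
G_{ij}-\rho_0\sum_{l\ne i}G_{il}w_{lj}=w_{ij}(1+\rho_0G_{ii})\ge1/(2d).
$$
Thus $\sum_{l\ne i}G_{il}^2\ge c$. By (C3) and (A.1), $c\le h_i\le C$.

Applying the Cauchy–Schwarz inequality to the nodes that are not clean, we obtain
$$
\langle|k|\rangle\le CR+2\sqrt\alpha\,v.\tag{A.5}
$$
The $g_i$ under consideration lie in an interval of length $\tau$. Therefore (A.2) and (A.3) give, for a number $V_0$ not depending on $i$,
$$
V_i=V_0-2\delta k_i+O(R\tau).\tag{A.6}
$$

The population values of $\langle ex\rangle$, $M(x)$ and $Q$ are $\langle k\rangle$, $3[V,k]$ and $v^2+[V,\omega]/2$, where $\omega_i=\operatorname{var}(x_i)\le C$. By (A.5) and (A.6), $|[V,\omega]|\le C(R\tau+\alpha v^2)$. Since $R\tau=\theta v_*^2$, the observed $Q$ satisfies
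$$
Q=\{1+O(\alpha)\}v^2+O(\theta v_*^2).
$$

Suppose first that $Q\le\theta^{1/2}v_*^2$. Then $v^2\le2\theta^{1/2}v_*^2$, so the nodes that are not clean contribute $O(\theta^{1/4}R)$ to $\langle k\rangle$. By (A.4), $\langle k\rangle$ has margin $cR$, which exceeds the sampling error.

Suppose instead that $Q>\theta^{1/2}v_*^2$. Then $v^2\ge\theta^{1/2}v_*^2/2$, and (A.5) gives $\langle|k|\rangle\le C\theta^{-1/4}\sqrt\alpha\,v$. It follows that
$$
[k,k]\ge(1-C\theta^{-1/2}\alpha)v^2,\qquad\tau\langle|k|\rangle\le C\theta^{1/2}v^2 .
$$
By (A.6), $[V,k]=-2\delta[k,k]+O(R\tau\langle|k|\rangle)$. This has margin $Rv^2\ge\theta^{1/2}R^3/(2\alpha)$, which again exceeds the sampling error. ∎

### A.3 Proof of Theorem 1

Suppose that two points of $\mathcal K_R$ are at least $3R$ apart. Choose a scale $R'\ge R$ such that their distance lies in $[3R',6R')$. The point of $R'\mathbb Z$ nearest their midpoint lies between them, at a distance in $[R',4R']$ from each. Its direction cannot point to both. Hence $\mathcal K_R$ has diameter at most $3R$.

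At each scale, the compatibility of $\rho_0$ involves at most eight grid points, and these are nonrandom. Summing Lemma 2 over the scales $R'\ge R$ gives
$$
P(\rho_0\notin\mathcal K_R)\le C_\theta\psi^2/R^2 .
$$
The sets $\mathcal K_R$ are nested. Thus $\rho_0\in\mathcal K_R$ implies $\hat\rho\in\mathcal K_R$, and hence $|\hat\rho-\rho_0|\le3R$. Since the scales are dyadic and reach down to the order of $\theta^{-2}\psi$, the tail bound follows after enlarging the constant. Integration gives the risk bound. Sparsity was used only through the number of nodes that are not clean, which proves the last assertion. ∎

### A.4 Proof of Proposition 1

The network has at least $N/2$ edges, so a greedy choice finds $s\le N/(4d)$ disjoint edges. Give all errors variance one, and give these pairs covariance $1-1/\kappa$. Then $y^\top Wy\ge cs-O_p(\sqrt N)$, and $\|y\|^2/N\to_p1$.

After normalization, the two criteria are
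$$
N^{-1}\log\det S(\rho)-\log\|S(\rho)y\|
\quad\text{and}\quad
\frac{\|\{I+\rho^2\operatorname{diag}(W^\top W)\}^{-1}S(\rho)^\top S(\rho)y\|^2}{\|y\|^2}.
$$
Their derivatives at zero are $y^\top Wy/\|y\|^2$ and $-4y^\top Wy/\|y\|^2$. Their second derivatives are bounded on $[-\bar\rho,\bar\rho]$. An optimizer is an endpoint or a stationary point, so its distance from zero is at least $cs/N$ with probability tending to one. ∎

## APPENDIX B. PROOFS FOR SECTION 3

We set $\beta=0$. For a random covariance matrix $\Gamma$, let $\mathcal N(\Gamma)$ denote the mixture of the laws $N(0,\Gamma)$.

Each construction gives two values of $\rho$ at distance at least $\eta$, each with a prior on $\Sigma$. Each prior satisfies (C3) and (C4) with probability at least $0.9$, and the two laws of $y$ are within $1/2$ in total variation (TV). The error probabilities of any test between these laws sum to at least $1/2$. Consequently,
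$$
\mathcal R(s,\Delta)\ge\frac\eta2\cdot\frac{0.5-0.2}2.\tag{B.1}
$$
We also use a standard consequence of Pinsker's inequality. For nonrandom $\Gamma,\Gamma'$ with eigenvalues in a fixed compact subset of $(0,\infty)$,
$$
\operatorname{TV}\{N(0,\Gamma),N(0,\Gamma')\}\le C\|\Gamma-\Gamma'\|_F.\tag{B.2}
$$

Throughout, $n$ is the smallest odd integer with $n\ge L$. Thus $n\le3L$ and $N\alpha^2\le4^n$. We choose a small constant $a>0$ and then a small constant $b>0$. Each construction specifies a size $r$ and takes
$$
\eta=b\alpha r .
$$

### B.1 Three Lemmas

**Lemma 3.** *Let $I_f$ be index sets of bounded size, with coordinate projections $J_f$. Let $c_f>0$, and let $\Gamma_0$ be nonrandom with $\sum_fc_fJ_f\preceq\Gamma_0$. Let $(B_f)$ and $(B'_f)$ each be a family of independent random symmetric matrices, supported on $I_f\times I_f$, with norms below a sufficiently small constant. Then*
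$$
\operatorname{TV}\Big\{\mathcal N\Big(\Gamma_0+\sum_fc_fB_f\Big),\mathcal N\Big(\Gamma_0+\sum_fc_fB'_f\Big)\Big\}^2
\le\sum_f\Big(\sum_{k\ge1}C^k\big\|EB_f^{\otimes k}-E(B'_f)^{\otimes k}\big\|_F\Big)^2 .
$$
*The distance is zero if $\mathcal N(J_f+B_f)=\mathcal N(J_f+B'_f)$ for every $f$.*

*Proof.* The first law is that of $\zeta_0+\sum_fc_f^{1/2}\zeta_f$, where the vectors are independent, $\zeta_0\sim N(0,\Gamma_0-\sum_fc_fJ_f)$ and $\zeta_f\sim\mathcal N(J_f+B_f)$. The second law has the analogous representation. This proves the last assertion. It also bounds the squared TV distance by the sum of the squared Hellinger distances between corresponding blocks.

Within a block, let $\phi_B$ be the density of $N(0,I+B)$, and let $\phi_*$ be the density of $N(0,3I/4)$. For real $\|B\|\le1/5$ we have $\phi_B\ge c\phi_*$. Hence the Hellinger distance is at most
$$
C\|E\phi_B-E\phi_{B'}\|_{L^2(1/\phi_*)}.
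$$
For complex symmetric $\|B\|\le1/5$ we have $|\phi_B(u)|\le C\exp(-3\|u\|^2/8)$. Since $3/4>2/3$, the map $B\mapsto\phi_B$ is bounded and analytic with values in $L^2(1/\phi_*)$. By Cauchy's estimates, its Taylor coefficients of degree $k$ in the entries of $B$ have total norm at most $C^k$. Taking expectations term by term finishes the proof. ∎

**Lemma 4.** *For every $r>0$ there is a signed measure $\nu$ on $[-nr,nr]$ such that*
$$
\int(1+u^2/r^2)\,d|\nu|\le6/r,\qquad\int F\,d\nu=F'(0)
$$
*for all polynomials $F$ of degree at most $n$.*

*Proof.* Let $\mathcal T_n$ be the Chebyshev polynomial, and put $H(u)=\{r\mathcal T_n(u/(nr))/u\}^2$. Since $n$ is odd, $H$ is an even polynomial with $H(0)=1$. On $[-nr,nr]$ it satisfies $0\le H(u)\le\min(1,r^2/u^2)$. Bernstein's inequality for $FH$, whose degree is at most $3n$, gives
$$
|F'(0)|=|(FH)'(0)|\le\frac{3n}{nr}\sup_{|u|\le nr}|F(u)H(u)|\le\frac6r\sup_{|u|\le nr}\frac{|F(u)|}{1+u^2/r^2}.
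$$
The Hahn–Banach and Riesz representation theorems now supply $\nu$. ∎

Let $\lambda_x$ be oriented Lebesgue measure from $0$ to $x$. For the same polynomials,
$$
\int F\,d(\nu*\lambda_x)=F(x)-F(0).\tag{B.3}
$$

The next lemma replaces a small covariance that is always present by a larger one that is rarely present. Let $K=\begin{pmatrix}0&1\\1&0\end{pmatrix}$.

**Lemma 5.** *Let $0<x_0\le r$. There are random symmetric $2\times2$ matrices $B$ and $B^x$, for $|x|\le x_0$, each of which is nondiagonal with probability at most $Cx_0/r$. The law of $B$ does not depend on $x$. They can be chosen in either of two versions.*

*(A) Both matrices have zero diagonal and norm at most $4nr$. The quantity $\|E(B+xK)^{\otimes k}-E(B^x)^{\otimes k}\|_F$ vanishes for $k\le n$, and is at most $C(x_0/r)(Cnr)^k$ for $k>n$.*

*(B) For $r<1/5$, both matrices have norm at most $4r$, and $\mathcal N(I+B+xK)=\mathcal N(I+B^x)$.*

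*Proof.* In each version we find a probability measure $P_0$ on diagonal matrices, and a signed measure $\nu$ of total variation at most $C/r$, such that
$$
\int\partial_KF\,dP_0=\int F\,d\nu\tag{B.4}
$$
for a translation-invariant class of functions $F$ containing the constants.

For (A), let $P_0$ be the point mass at zero, and place the measure of Lemma 4 on the line $\mathbb RK$. The class consists of the polynomials of degree at most $n$.

For (B), let $(u,u')$ have a smooth rotation-invariant density $\pi$ supported in the disc of radius $r$, obtained by rescaling a fixed density. Put
$$
B_*=\begin{pmatrix}u&u'\\u'&-u\end{pmatrix},
$$
and let $P_0$ be the law of $uI$. For $\xi\in\mathbb R^2$ with polar angle $\varphi$,
$$
\xi^\top B_*\xi=\|\xi\|^2(u\cos2\varphi+u'\sin2\varphi).
$$
This has the same law as $\xi^\top(uI)\xi$. Hence $F_\xi(B)=\exp(-\xi^\top B\xi/2)$ has the same expectation at $B_*$ and at $uI$. So does $\partial_KF_\xi=-\xi_1\xi_2F_\xi$. Integration by parts in $u'$ gives (B.4) for the span of the $F_\xi$, with $\nu$ the image of the signed density $-\partial\pi/\partial u'$ under $(u,u')\mapsto B_*$.

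In both versions, take convolutions along $\mathbb RK$, and let $\lambda_{[v,w]}$ be Lebesgue measure on $[v,w]$. Define the laws of $B$ and $B^x$ by normalizing
$$
P_0+|\nu|*\lambda_{[-2x_0,2x_0]}
\qquad\text{and}\qquad
P_0+\nu*\lambda_x+|\nu|*\lambda_{[x-2x_0,x+2x_0]}.
$$
The second measure is nonnegative, because the segment from $0$ to $x$ lies in $[x-2x_0,x+2x_0]$. The two measures have equal mass, because $\int d\nu=0$. The bounds on probabilities and norms follow directly.

The difference between the laws of $B+xK$ and $B^x$ is the normalization of
$$
(P_0\text{ shifted by }xK)-P_0-\nu*\lambda_x .
$$
By (B.4) and translation invariance, this annihilates the class of test functions. In (B), it follows that the two Gaussian mixtures have the same characteristic function. In (A), the moments agree up to order $n$. For $k>n$, the scalar moments differ by at most $|x|^k+6(|x|/r)(2nr)^k$, which gives the stated bound. ∎

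### B.2 Equal Variances

We show that
$$
\mathcal R(s,0)\ge c\min(\alpha/L,\ s^{1/3}N^{-1/2}).\tag{B.5}
$$
Take $r=\min(a/L,\ \alpha^{-2/3}N^{-1/6})$, so that $nr\le3a$ and $N\alpha^4r^6\le1$. We compare $\rho=\eta$ with $\rho=-\eta$.

For each edge $f=\{i,j\}$, put $x_f=\eta(w_{ij}+w_{ji})\le r$. Let $\mu_f$ be the negative part of $\nu*\lambda_{x_f}$ plus the reflection through zero of its positive part, with $\nu$ from Lemma 4. This is a nonnegative measure. By (B.3), $\int F\,d\mu_f=-F(x_f)$ for every odd polynomial $F$ of degree at most $n$.

Draw independent variables $\xi_f$, whose laws are obtained by adding a unit mass at $x_f$ to $\mu_f$ and normalizing. Lemma 4 gives
$$
|\xi_f|\le2nr,\qquad P(\xi_f\ne x_f)\le Cb\alpha,\qquad E\xi_f^2\le C\eta r,\qquad E\xi_f^k=0\ \text{ for odd }k\le n.\tag{B.6}
$$

Let $K_f$ have ones in positions $(i,j)$ and $(j,i)$ and zeros elsewhere. Set
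$$
Z=\sum_f(\xi_f-x_f)K_f=\sum_f\xi_fK_f-\eta(W+W^\top),
$$
and use $\Sigma^\pm=I\pm Z$ under $\rho=\pm\eta$. These matrices have unit diagonal, and $\|Z\|\le Ca$. The expected number of correlated pairs is at most $Cbs$. By Markov's inequality, (C3) and (C4) hold with probability at least $0.9$ when $a$ and $b$ are small.

Expanding $S(\pm\eta)^{-1}$ in powers of $\eta$, the covariance matrix of $y$ becomes
$$
S(\pm\eta)^{-1}\Sigma^\pm S(\pm\eta)^{-\top}
=I-\eta^2WW^\top+\sum_f(\pm\xi_f)\{K_f\pm\eta(WK_f+K_fW^\top)\}+H^\pm,
$$
where $\|H^\pm\|_F\le C(\eta^3\sqrt N+\eta^2\|Z\|_F)$. By (B.6) and $\eta\le r$,
$$
E\|H^\pm\|_F^2\le CN\eta^5r\le Cb^5 .
$$
By (B.2) and convexity, deleting $H^\pm$ changes each law by $O(b)$ in TV.

Apply Lemma 3 to what remains, with $\Gamma_0=I-\eta^2WW^\top\succeq I/2$. Let $I_f$ consist of the endpoints of $f$ and their neighbors, and let $c_f=1/\{2(d+d^2)\}$. The tensor moments are compared as follows.

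- The odd moments of order $k\le n$ vanish under both hypotheses.
- The even moments differ by at most $C^k\eta E|\xi_f|^k$.
- The odd moments of order $k>n$ differ by at most $C^kE|\xi_f|^k$.

For $k\ge2$ we have $E|\xi_f|^k\le C\eta r(6a)^{k-2}$. For small $a$, the squared TV distance is therefore at most
$$
CN(\eta r)^2(\eta+2^{-n})^2\le Cb^2(N\alpha^4r^6+N\alpha^24^{-n})\le Cb^2 .
$$
Choosing $b$ small and applying (B.1) proves (B.5).

### B.3 Unequal Variances

Let $\Delta>0$. We prove the two bounds
$$
\mathcal R(s,\Delta)\ge c\min\{\alpha/L,\ (\alpha\Delta/L)^{1/2}\},\qquad\mathcal R(s,\Delta)\ge c\alpha\Delta.\tag{B.7}
$$
For the first, use version (A) of Lemma 5 with $r=\min[a/L,\{\Delta/(\alpha L)\}^{1/2}]$. For the second, use version (B) with $r=a\Delta$. We construct one law of $y$ that is close both to a mixture with $\rho=0$ and to a mixture with $\rho=\eta$.

For each pair $f$ at finite graph distance $k\ge1$, let $c_f=(2d)^{-k}/2$. Then $\sum_{f\ni i}c_f\le1/2$ for every node $i$. Let $B_f$ and $B'_f$ be independent copies of the matrix $B$ in Lemma 5, placed on the coordinates of $f$, with
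$$
x_0=C_1\eta c_f,\qquad C_1=16(2d)^6 .
$$
For small $b$ we have $x_0\le r$. The matrices are also independent across pairs. With $S=S(\eta)$, define
$$
\Phi=\sum_fc_fB_f,\qquad\Psi=\sum_{f:\,k\le2}c_fB'_f,\qquad
\Gamma=I/2+\Phi+S^{-1}(I/2+\Psi)S^{-\top}.
$$
Both $\Phi$ and $\Psi$ have norm $O(a)$. Their expected numbers of nonzero off-diagonal pairs are at most $Cb\alpha\sum_fc_f\le Cbs$.

*A mixture with $\rho=0$.* Write $\Gamma=I+\Phi+\Psi+Y$, where
$$
Y=\sum_{l,l'\ge0,\ l+l'\ge1}\eta^{l+l'}W^l(I/2+\Psi)(W^{l'})^\top .
$$
Each matrix product in this sum has entries bounded by one. It vanishes at distance $k$ unless $l+l'\ge k-2$. Hence, once $2\eta\le(2d)^{-2}$, the entry of $Y$ at a pair $f$ of distance $k$ satisfies
$$
|Y_f|\le2(2\eta)^{\max(1,k-2)}\le C_1\eta c_f^2 .
$$
Entries between different components of the network are zero.

Condition on $\Psi$, which determines $Y$. Replace each block $B_f+(Y_f/c_f)K_f$ by the matrix $B_f^{Y_f/c_f}$ of Lemma 5, independently across pairs. This gives
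$$
\Sigma^{(0)}=I+\Psi+\operatorname{diag}(Y)+\sum_fc_fB_f^{Y_f/c_f}.
$$
Apply Lemma 3 conditionally, with $\Gamma_0=I+\Psi+\operatorname{diag}(Y)\succeq I/2$. In version (B), $\mathcal N(\Sigma^{(0)})=\mathcal N(\Gamma)$. In version (A), their squared TV distance is at most
$$
C\sum_f(b\alpha c_f)^24^{-n}\le Cb^2N\alpha^24^{-n}\le Cb^2 .
$$

*A mixture with $\rho=\eta$.* Let $\Phi^\circ=\Phi-\operatorname{diag}(\Phi)$. Then
$$
S\Gamma S^\top=I/2+\Psi+S\{I/2+\operatorname{diag}(\Phi)\}S^\top+S\Phi^\circ S^\top .
$$
The off-diagonal entries of the third term are at most $3\eta$ in absolute value and vanish beyond distance two. Condition on $\Phi$, and absorb these entries into the blocks of $\Psi$ by Lemma 5. Call the resulting matrix $\Sigma^{(1)}$. Lemma 3 gives the same bounds for the distance between $\mathcal N(S\Gamma S^\top)$ and $\mathcal N(\Sigma^{(1)})$. Since $S$ is invertible, $\mathcal N(\Gamma)$ is equally close to the law of $y$ under $\rho=\eta$ and $\Sigma=\Sigma^{(1)}$.

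*The conditions.* Both $\Sigma^{(0)}$ and $\Sigma^{(1)}$ are within $O(a)$ of $I$ in spectral norm. Each nonzero pair of $\Phi^\circ$ creates at most $(d+1)^2$ nonzero pairs of $S\Phi^\circ S^\top$. Hence both matrices have at most $Cbs$ correlated pairs in expectation.

In version (A), all blocks have zero diagonal, as does $W$. The diagonal entries of both matrices are therefore
$$
1+O(\eta^2+\eta nr)=1+O(b\alpha r^2L)=1+O(b\Delta).
$$
In version (B), they are $1+O(r)=1+O(a\Delta)$. Thus (C3) and (C4) hold with probability at least $0.9$ for small $a$ and $b$. Now (B.1) proves (B.7).

### B.4 Proofs of Theorems 2 and 3

Comparing $\rho=0$ with $\rho=bN^{-1/2}$ under $\Sigma=I$, and using (B.2), gives $\mathcal R(s,\Delta)\ge cN^{-1/2}$. The risk is nondecreasing in $\Delta$, so (B.5) applies for every $\Delta$. For nonnegative numbers,
$$
\min(u,v+w)\le\min(u,v)+\min(u,w).
$$
Combining these facts with (B.7) proves Theorem 2.

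For part 1 of Theorem 3, suppose that $\Delta\le s^{-1/3}$. Then $(\alpha\Delta)^{1/2}\le s^{1/3}N^{-1/2}$. Also $\Delta\le C/L$, because $L\le\log(3+s)$. Theorems 1 and 2 therefore give the same order.

For part 2, $\Delta\ge\alpha/L$ implies $(\alpha\Delta/L)^{1/2}\ge\alpha/L$. The lower bound is then $c\psi_1$, and the upper bound is at most $C\psi_1$.

Finally, $\psi\le N^{-1/2}+\alpha\Delta+\min(\alpha/L,\psi_2)$. This is at most $\sqrt L$ times the bracket in Theorem 2, which proves part 3. ∎

## REFERENCES

Bramoullé, Y., Djebbari, H. and Fortin, B. (2009). Identification of peer effects through social networks. *Journal of Econometrics* 150, 41–55.

Cai, T. T. and Jin, J. (2010). Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. *Annals of Statistics* 38, 100–145.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39, 1012–1041.

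Comminges, L., Collier, O., Ndaoud, M. and Tsybakov, A. B. (2021). Adaptive robust estimation in sparse vector model. *Annals of Statistics* 49, 1347–1377.

Graham, B. S. (2008). Identifying social interactions through conditional variance restrictions. *Econometrica* 76, 643–660.

Hayes, A. and Levin, K. (2024). Minimax rates for the linear-in-means model reveal an identifiability-estimability gap. arXiv:2410.10772.

Huang, D., Lan, W., Zhang, H. H. and Wang, H. (2019). Least squares estimation of spatial autoregressive models for large-scale social networks. *Electronic Journal of Statistics* 13, 1135–1165.

Kelejian, H. H. and Prucha, I. R. (1998). A generalized spatial two-stage least squares procedure for estimating a spatial autoregressive model with autoregressive disturbances. *Journal of Real Estate Finance and Economics* 17, 99–121.

Lee, L.-F. (2004). Asymptotic distributions of quasi-maximum likelihood estimators for spatial autoregressive models. *Econometrica* 72, 1899–1925.

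Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113, 221–253.

Lewbel, A. (2012). Using heteroscedasticity to identify and estimate mismeasured and endogenous regressor models. *Journal of Business & Economic Statistics* 30, 67–80.

Lin, X. and Lee, L.-F. (2010). GMM estimation of spatial autoregressive models with unknown heteroskedasticity. *Journal of Econometrics* 157, 34–52.

Manski, C. F. (1993). Identification of endogenous social effects: the reflection problem. *Review of Economic Studies* 60, 531–542.

Martellosio, F. (2020). Non-identifiability in network autoregressions. arXiv:2011.11084.

Moran, P. A. P. (1950). Notes on continuous stochastic phenomena. *Biometrika* 37, 17–23.

Peters, J. and Bühlmann, P. (2014). Identifiability of Gaussian structural equation models with equal error variances. *Biometrika* 101, 219–228.

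Ren, Y., Li, Z., Zhu, X., Gao, Y. and Wang, H. (2022). Distributed estimation and inference for spatial autoregression model with large scale networks. arXiv:2210.16634.

Rigobon, R. (2003). Identification through heteroskedasticity. *Review of Economics and Statistics* 85, 777–792.

Rose, C. (2017). Identification of peer effects through social networks using variance restrictions. *Econometrics Journal* 20, S47–S60.

Shalizi, C. R. and Thomas, A. C. (2011). Homophily and contagion are generically confounded in observational social network studies. *Sociological Methods & Research* 40, 211–239.

Wang, W. W. and Jadbabaie, A. (2025). Weak identification in peer effects estimation. arXiv:2508.04897.
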